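# Prediction Limits the Stability of Variable Step-Size LMS with Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—Gelfand, Wei, and Krogmeier showed that, for a single tap filter with independent Gaussian data, a step-size computed from past data (a prior rule) has the same stability region as a fixed step-size. We show that this conclusion fails under any temporal correlation, and we measure the failure. The regressors are stationary Gaussian with bounded spectral density and nonsingular covariance, and the noise is white Gaussian and independent of them. If the regressors are not independent, then for every ceiling $\bar\alpha$ on the step-size, some prior rule with a small positive floor drives the weights to infinity almost surely. As $\bar\alpha\to0$ with the data law fixed, the smallest floor that gives mean-square bounded weights for all prior rules is within constant factors of $\bar\alpha\,P\{\bar\alpha|m|^2>2\}$, where $m$ is the one-step prediction of the regressor. This holds for any number of taps. For one tap we also find the asymptotic constant.

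The same laws hold, with the appropriate predictor, for rules that see the current regressor exactly or in Gaussian noise. For rules that act with a delay, we find the exponential order of the floor. For small ceilings, no floor is needed exactly when the delay exceeds the memory of the regressors.

*Index Terms*—Adaptive filtering, dependent data, linear prediction, stability analysis, variable step-size.

## I. INTRODUCTION

A variable step-size least mean square (VSLMS) algorithm updates its weights by

$$w_{k+1}=w_k+\alpha_ke_kx_k,\qquad 0<\underline\alpha\le\alpha_k\le\bar\alpha, \tag{1}$$

where $x_k$ is the regressor, $e_k$ is the error, and $\alpha_k$ is computed from the data [2], [3]. Gelfand, Wei, and Krogmeier [1] asked which intervals $[\underline\alpha,\bar\alpha]$ guarantee mean-square (MS) bounded weights for a whole class of rules. They distinguished *prior* rules, which use data up to time $k-1$, from *posterior* rules, which also use the data at time $k$.

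For one tap and independent Gaussian data, they proved that prior rules have the stability region of fixed step-size LMS, while posterior rules require the floor $\underline\alpha$ to exceed a positive *lower envelope*. For several taps they obtained bounds, and they conjectured that the prior and fixed regions again coincide. They also proposed interpolating between the two classes by a parameter measuring the dependence on the current data.

The regressors of a transversal filter share entries and are not independent. Even so, independence theory is commonly trusted as a guide to such filters, especially at small step-sizes. It suggests that a prior rule with a low enough ceiling needs no particular floor.

We show that this is false for every dependent stationary Gaussian sequence with bounded spectral density and nonsingular covariance. Thus the result of [1] for prior rules, and the accompanying conjecture, cannot be extended to any such data. What matters is how well the rule can *predict* the current regressor. If $m_k$ is the conditional mean of $x_k$ given the rule's observations, then for both prior and posterior rules

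$$\text{lower envelope}\ \asymp\ \bar\alpha\,P\{\bar\alpha|m_k|^2>2\}\qquad(\bar\alpha\to0). \tag{2}$$

Here $\asymp$ denotes equality up to positive constant factors, which may depend on the law of the data. On a white tapped delay line with at least two taps, the prior and posterior envelopes have the same exponential order.

### A. Some Comments on Earlier Work and on the Method

For fixed step-size and independent Gaussian data, the MS stability interval is known exactly [4]. With dependent data, moment stability has been established for small fixed or deterministic step-sizes [5]–[7]. Li and Wu [8] recently showed that temporal dependence can destroy all stationary moments at every small fixed step-size. Their example has Gaussian marginals but is not a Gaussian process, and it remains almost surely stable. In our setting every sufficiently small fixed step-size is MS stable, and the divergence is produced by the rule.

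For VSLMS, performance analyses commonly treat the step-size as independent of the regressor; see [9]. Lara *et al.* [10] observed that schedules designed by independence theory can cause divergence in the initial phase of learning. The closest work remains [1]. We know of no earlier determination of the envelope for dependent data.

From [1] we take the idea of studying a whole class of rules, and the idea of a two-valued rule that takes its large step when that step overshoots. We trigger the large step by the prediction, and we follow the determinant of the transition matrix. The determinant is a standard lower bound on the growth of a matrix product, and it makes the direction of the weight error irrelevant.

The matching stability proof is harder. The contraction supplied by the floor is exponentially small in $1/\bar\alpha$, so any error term polynomial in $\bar\alpha$ would overwhelm it. Starting from the usual energy identity for LMS [11], we bound the expansion at each step by a function of $m_k$ that is exactly one except near or beyond an overshoot. A Gaussian decoupling inequality then controls the product of these functions. To obtain (2), we use a norm adjusted by the prediction error covariance.

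## II. THE SET-UP

Let $e_k=(w^*-w_k)^Tx_k+\eta_k$ and $v_k=w_k-w^*$. Then

$$v_n=\Phi(n,0)v_0+\sum_{j<n}\alpha_j\eta_j\Phi(n,j+1)x_j, \tag{3}$$

where the sum starts at $j=0$, $\Phi(j,j)=I$, and $\Phi(k+1,j)=(I-\alpha_kx_kx_k^T)\Phi(k,j)$.

Let the vector $z_k$ be the observation that becomes available to the rule at time $k$, and put $\mathcal Z_k=\sigma(z_i:i\le k)$. The following assumptions hold throughout.

- **A1)** $\{(x_k,z_k)\}_{k\in\mathbb Z}$ is a zero-mean stationary Gaussian sequence with bounded spectral density. The regressor $x_k\in\mathbb R^d$ has positive definite covariance $R$.
- **A2)** For some integer $D\ge1$, $x_{k-D}$ is $\mathcal Z_k$-measurable.
- **A3)** The $\eta_k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, and $w_0$ has finite moments of all orders. The noise, $w_0$, and $\{(x_k,z_k)\}$ are independent.

Let $\mathcal G_k$ be generated by $\mathcal Z_k$, $w_0$, and the entire noise sequence. Our results hold for any class $\mathcal A$ of rules that contains all $\mathcal Z_k$-adapted sequences and consists of $\mathcal G_k$-adapted sequences. There are four main cases.

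1. *Posterior rules* use $x_i,e_i$ for $i\le k$. Take $z_k=x_k$ and $D=1$.
2. *Prior rules* use $x_i,e_i$ for $i\le k-1$. Take $z_k=x_{k-1}$ and $D=1$.
3. *Preview rules* are prior rules that also see a noisy version of $x_k$. Take $D=1$ and $z_k=(x_{k-1},\,\rho x_k+\sqrt{1-\rho^2}\,x_k')$, where $\{x_k'\}$ is an independent copy of $\{x_k\}$.
4. *Rules with delay $D$* use $x_i,e_i$ for $i\le k-D$. Take $z_k=x_{k-D}$.

Rules may use regressors observed before adaptation starts. Only the lower bound in Theorem 1 needs this convention.

Following [1], the stability region $S_{\mathcal A}$ consists of the pairs $0<\underline\alpha\le\bar\alpha$ such that $\sup_kE|w_k|^2<\infty$ for every rule in $\mathcal A$ with values in $[\underline\alpha,\bar\alpha]$. Its lower envelope is

$$\alpha_{\mathcal A}(\bar\alpha)=\inf\{\underline\alpha:(\underline\alpha,\bar\alpha)\in S_{\mathcal A}\},\qquad \inf\emptyset=\infty. \tag{4}$$

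Define the prediction and the prediction error by

$$m_k=E\{x_k\mid\mathcal Z_k\},\qquad \xi_k=x_k-m_k.$$

Their covariances are denoted by $\hat R$ and $Q=R-\hat R$. The error $\xi_k$ is independent of $\mathcal G_k$. Let $\hat\lambda$ be the largest eigenvalue of $\hat R$, let $\nu$ be its multiplicity, and put

$$\Psi(\bar\alpha)=P\{\bar\alpha|m_0|^2>2\}. \tag{5}$$

In the proofs we write $a=\underline\alpha$, $h=\bar\alpha$, and $\|Y\|_r=(E|Y|^r)^{1/r}$. The positive constants $c,C$ may change from line to line. They may depend on the law of the data, on $D$, and on fixed exponents, but not on $a$, $h$, the time, or the rule.

We use four known facts about Gaussian vectors.

**G1) Moment comparison** [12, Ch. 5]. If $Y$ is a polynomial of degree at most $N$ in a Gaussian vector, then $\|Y\|_r\le C_{N,r}\|Y\|_1$ for $1\le r<\infty$.

**G2) Small values** [13]. If $Y$ is such a polynomial of degree at most two and $\|Y\|_2>0$, then $P\{|Y|\le t\|Y\|_2\}\le Ct^{1/2}$ for $t>0$, with $C$ absolute.

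**G3) Decoupling** [14, Thm. 1(i)]; see [15] for an earlier stationary version. Let $Y_1,\dots,Y_n$ be centered jointly Gaussian vectors whose joint covariance is at most $r$ times its block diagonal part, in the positive semidefinite order. Then $E\prod_if_i(Y_i)\le\prod_i\|f_i(Y_i)\|_r$ for nonnegative measurable $f_i$.

By A2, $\xi_j$ and $\xi_k$ are independent when $|j-k|\ge D$. Together with A1, this bounds the covariance of every finite stretch of $\{(x_k,m_k)\}$ by $CI$. Fix $L$, and let $Y_i=(x_k,m_k)_{iL\le k<(i+1)L}$. Expressing each block in orthonormal coordinates on its support and applying G3 gives

$$E\prod_{i=0}^{n-1}f(Y_i)\le\big(Ef(Y_0)^r\big)^{n/r}. \tag{6}$$

Here $r\ge1$ depends on $L$ and the data law, but not on $n$ or on $f\ge0$. The data are also ergodic, since they are Gaussian and have a spectral density.

**G4) Tails** [16]. If $\hat\lambda>0$, then

$$P\{|m_0|^2>t\}\sim c\,t^{\nu/2-1}e^{-t/(2\hat\lambda)}\qquad(t\to\infty). \tag{7}$$

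Consequently, for each fixed $K$, all large $t$, and all $y\ge-K$,

$$P\{|m_0|^2>t+y\}\le C_K\,e^{-y/(4\hat\lambda)}P\{|m_0|^2>t\}. \tag{8}$$

## III. LOWER ENVELOPE FOR SINGLE TAP FILTER

For $d=1$, let $\lambda=Ex_0^2$, and let $\tau=\lambda-\hat\lambda$ be the prediction error variance.

**Theorem 1:** Suppose that $d=1$, $D=1$, and $\hat\lambda>0$. As $\bar\alpha\to0$,

$$\alpha_{\mathcal A}(\bar\alpha)\sim\frac{2(\hat\lambda\bar\alpha)^{3/2}}{\sqrt\pi\,\lambda}\exp\left(-\frac1{\hat\lambda\bar\alpha}+\frac{5\tau}{2\hat\lambda}\right). \tag{9}$$

*Remark 1:* The spectrum of the data enters (9) only through $\lambda$ and $\tau$. Posterior rules have $\tau=0$, so their envelope is asymptotically the one for independent data, which is characterized in [1, Thm. 2]. For prior rules, correlation changes the envelope from zero to (9).

*Proof of Theorem 1:* Fix $t>0$ and set $a=th\Psi(h)$. In this proof, constants may also depend on $t$. For $1<p<3$, define

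$$\phi_p(\alpha,m)=E|1-\alpha(m+\xi_0)^2|^p,\qquad F_p(m)=\max\{\phi_p(a,m),\phi_p(h,m)\}.$$

For small $h$ we have $a<h$ and $F_p>0$. By convexity, $F_p(m)$ is the maximum of $\phi_p(\cdot,m)$ on $[a,h]$. We claim that, for every fixed real $b$,

$$EF_p(m_0)^b=1+\big[bp\lambda(t_p-t)+o(1)\big]h\Psi(h),\qquad t_p=\frac{2\hat\lambda}{\lambda}e^{(4p-3)\tau/(2\hat\lambda)}. \tag{10}$$

Put $y=m^2-2/h$. Take $K_0>9\tau$ as in Proposition 2 of the Appendix, with $q=2$. For one tap, that proposition bounds $E(1-\alpha(m+\xi_0)^2)^4$. We consider three ranges of $y$.

*i) $y\le-K_0$.* Proposition 2 and Jensen's inequality give

$$\phi_p(h,m)\le1-ch^2(m^2+\tau).$$

Convexity gives $\phi_p(a,m)\ge1-pa(m^2+\tau)$. Since $a=o(h^2)$, the maximum is attained at $a$. Taylor expansion now yields, uniformly on this range,

$$F_p(m)^b=1-bpa(m^2+\tau)+O(a^2/h^2).$$

This range therefore contributes $-bpa\lambda+o(a)$ to $E\{F_p^b-1\}$.

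*ii) $-K_0<y\le h^{-1/4}$.* Write $h(m+\xi_0)^2-1=1+Z$, where $Z=h(y+2m\xi_0+\xi_0^2)$. Uniformly on this range,

$$EZ=h(y+\tau),\qquad EZ^2=8h\tau+O(h^{3/2}),\qquad E|Z|^3=O(h^{3/2}).$$

For all real $Z$ we have $|1+Z|^p=1+pZ+\frac12p(p-1)Z^2+O(|Z|^3)$. Also, $\phi_p(a,m)=1+O(a/h)$. Hence

$$F_p(m)^b=1+bph\big(y+(4p-3)\tau\big)_++O(h^{3/2}).$$

By (8), this range has probability $O(\Psi(h))$, so the remainder contributes $o(h\Psi(h))$.

*iii) $y>h^{-1/4}$.* Jensen's inequality and Proposition 2 give $1\le F_p(m)\le e^{Chy}$. By (8), both $|F_p^b-1|$ and $h(y+(4p-3)\tau)_+$ have integral $o(h\Psi(h))$ over this range.

Finally, (7), (8), and dominated convergence give, for fixed $s\ge0$,

$$E(m_0^2-2/h+s)_+=\int_{-s}^\infty P\{m_0^2>2/h+y\}\,dy\sim2\hat\lambda e^{s/(2\hat\lambda)}\Psi(h).$$

Adding the three contributions proves (10).

Suppose that $t>t_2$. Choose $2<p'<p<3$ with $t>t_p$. For any rule, successive conditioning on the fields $\mathcal G_k$ gives

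$$E\Big\{|\Phi(n,j)|^p\prod_{k=j}^{n-1}F_p(m_k)^{-1}\Big\}\le1.$$

By Hölder's inequality,

$$E|\Phi(n,j)|^{p'}\le\Big(E\prod_{k=j}^{n-1}F_p(m_k)^{p'/(p-p')}\Big)^{1-p'/p}.$$

Apply (6) with $L=1$, and then (10) with $b=rp'/(p-p')$. For small $h$, the right side decays geometrically in $n-j$. Since $p'>2$, the Hölder and Minkowski inequalities applied to (3) show that the weights are MS bounded.

Suppose instead that $t<t_2$. Choose $1<p<2$ with $t<t_p$, and let $\alpha_k\in\{a,h\}$ attain $F_p(m_k)$. Successive conditioning is now exact, so

$$
\begin{aligned}
E|x_0|^p&=E\Big\{|x_0\Phi(n,1)|^p\prod_{k=1}^{n-1}F_p(m_k)^{-1}\Big\}\\
&\le\big(E\,x_0^2\Phi(n,1)^2\big)^{p/2}\Big(E\prod_{k=1}^{n-1}F_p(m_k)^{-2/(2-p)}\Big)^{1-p/2}.
\end{aligned}
$$

By (6), and (10) with $b=-2r/(2-p)$, the last factor tends to zero as $n\to\infty$ when $h$ is small. This rule does not depend on the noise. Therefore (3) gives

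$$Ev_n^2\ge\sigma^2a^2E\,x_0^2\Phi(n,1)^2\to\infty.$$

Lowering the floor only enlarges the set of admissible rules, so $\alpha_{\mathcal A}(h)\sim t_2h\Psi(h)$. Substituting $\Psi(h)\sim(\hat\lambda h/\pi)^{1/2}e^{-1/(\hat\lambda h)}$ gives (9). ∎

### A. An Example

Let $\{x_k\}$ be a unit-variance first-order autoregression with coefficient $\rho$, where $0<|\rho|<1$. For prior rules, $m_k=\rho x_{k-1}$, and

$$\alpha_{\rm prior}(\bar\alpha)\sim\frac{2|\rho|^3\bar\alpha^{3/2}}{\sqrt\pi}\exp\left(-\frac1{\rho^2\bar\alpha}+\frac{5(1-\rho^2)}{2\rho^2}\right).$$

The destabilizing rule looks only at $x_{k-1}$. The same formula holds for *independent* unit-variance data and preview rules with parameter $\rho$, since again $\hat\lambda=\rho^2$. This realizes one version of the interpolation proposed in [1, Sec. V].

## IV. LOWER ENVELOPE FOR MULTIPLE TAP FILTER

We now allow any $d\ge1$. Theorem 2 constructs divergent rules, and Theorem 3 gives floors above which no rule diverges.

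**Theorem 2:** Suppose that $\hat\lambda>0$. For every $\bar\alpha>0$ there is $a_0\in(0,\bar\alpha]$ with the following property. If $0<\underline\alpha\le a_0$, then some rule with values in $\{\underline\alpha,\bar\alpha\}$, depending only on a fixed finite number of the most recent $z_i$, satisfies

$$\liminf_{n\to\infty}\frac1n\log|w_n|>0\quad\text{almost surely}.$$

For small $\bar\alpha$, one may take $a_0=c\,\bar\alpha\Psi(\bar\alpha)$.

**Theorem 3:** Fix $p\ge2$. There are $C,h_0>0$ such that, whenever $0<\underline\alpha\le\bar\alpha\le h_0$, every rule in $\mathcal A$ with values in $[\underline\alpha,\bar\alpha]$ satisfies $\sup_nE|w_n|^p<\infty$ in each of the following cases.

a) Either $D=1$ or $\hat RQ=0$, and $\underline\alpha\ge C\bar\alpha\Psi(\bar\alpha)$.

b) $\hat\lambda>0$ and $\underline\alpha\ge\exp\big(-1/(\hat\lambda\bar\alpha)+C\bar\alpha^{-1/2}\big)$.

**Corollary 1:** If $\hat R=0$, then $\alpha_{\mathcal A}(\bar\alpha)=0$ for all small $\bar\alpha$. Otherwise the envelope is positive for every $\bar\alpha>0$, and as $\bar\alpha\to0$,

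$$\log\alpha_{\mathcal A}(\bar\alpha)=-\frac1{\hat\lambda\bar\alpha}+O(\bar\alpha^{-1/2}). \tag{11}$$

If in addition $D=1$ or $\hat RQ=0$, then

$$\alpha_{\mathcal A}(\bar\alpha)\asymp\bar\alpha\Psi(\bar\alpha)\asymp\bar\alpha^{\,2-\nu/2}e^{-1/(\hat\lambda\bar\alpha)}. \tag{12}$$

The corollary follows from the two theorems, Fatou's lemma, and (7). Note that $\hat R=0$ falls under Theorem 3a), with $\Psi=0$.

*Remark 2:* For prior rules, $\hat R=0$ if and only if the regressors are independent. On the other hand, Theorem 3 with $\underline\alpha=\bar\alpha$ shows that all sufficiently small fixed step-sizes are MS stable. So for all dependent data satisfying A1, the prior region is strictly smaller than the fixed step-size region, and the two differ arbitrarily close to the origin.

*Remark 3:* For rules with delay $D$, $\hat R=0$ if and only if $Ex_kx_{k-j}^T=0$ for all $j\ge D$. For small ceilings, this condition is therefore necessary and sufficient for every positive floor to be safe.

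*Remark 4:* In the setting of (12), a constant factor in the floor separates almost sure exponential divergence of some rule from boundedness of any prescribed moment for all rules.

The proof of Theorem 2 uses the following lemma.

**Lemma 1:** Let $Z$ be a polynomial of degree at most two in a Gaussian vector, with $\|Z\|_2\le1/2$. Then $E\big|\log|1+Z|-Z\big|\le C\|Z\|_2^2$.

*Proof of Lemma 1:* On $\{|Z|\le1/2\}$, the integrand is at most $Z^2$. By G1, the complementary event has probability at most $16EZ^4\le C\|Z\|_2^4$. Since $1/2\le\|1+Z\|_2\le3/2$, G2 bounds the $L^2$ norm of the integrand by an absolute constant. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2:* Let $\ell(m)=E\log\big|1-h|m+\xi_0|^2\big|$, and suppose that $y=|m|^2-2/h\ge0$. Write

$$h|m+\xi_0|^2-1=b(1+Z),\qquad b=1+hy+h\operatorname{tr}Q.$$

Then $EZ=0$. Since $b\ge1$ and $h|m|^2\le2b$,

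$$EZ^2\le Ch^2(|m|^2+1)/b^2\le C(h+h^2)/b.$$

Whenever this bound is at most $1/4$, Lemma 1 gives

$$\ell(m)\ge\log(1+hy)-C(h+h^2)/b.$$

Hence, for every $h>0$, there is $K>0$ such that $\ell(m)\ge h$ for all $y>K$. A single $K$ serves for all small $h$.

Consider the rule

$$\alpha_k=\begin{cases}h,&|m_k|^2>2/h+K,\\ a,&\text{otherwise}.\end{cases} \tag{13}$$

For $a$ below a constant, Lemma 1 with $Z=-a|x_0|^2$ gives $E\big|\log|1-a|x_0|^2|\big|\le Ca$. Therefore

$$\gamma:=E\log\big|1-\alpha_0|x_0|^2\big|\ge hP\{|m_0|^2>2/h+K\}-Ca. \tag{14}$$

The probability is positive because $\hat\lambda>0$. Thus $\gamma>0$ for all $a$ up to some $a_0>0$. By (7), we may take $a_0=ch\Psi(h)$ for small $h$.

To obtain finite memory, replace $m_k$ in (13) by $E\{x_k\mid z_{k-T},\dots,z_k\}$. This converges almost surely to $m_k$ as $T\to\infty$, and $|m_k|^2$ has no atoms. By G2, $\log|1-\alpha|x_0|^2|$ is integrable for $\alpha=a$ and for $\alpha=h$. Dominated convergence shows that $\gamma$ remains positive for some finite $T$. We use this rule and its value of $\gamma$.

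Since $\det(I-\alpha xx^T)=1-\alpha|x|^2$, the ergodic theorem gives, almost surely and for every $j$,

$$\frac1n\log|\det\Phi(n,j)|\to\gamma.$$

Condition on $w_0$ and on $\{(x_k,z_k)\}$. By (3), $v_n$ is then Gaussian with covariance

$$\Sigma_n=\sigma^2\sum_{i<n}\alpha_i^2\,\Phi(n,i+1)x_ix_i^T\Phi(n,i+1)^T.$$

Almost surely, $x_0,\dots,x_{j-1}$ span $\mathbb R^d$ for all large $j$, by ergodicity and the positive definiteness of $R$. The vector $\Phi(j,i+1)x_i-x_i$ lies in the span of $x_{i+1},\dots,x_{j-1}$. Hence the vectors $\Phi(j,i+1)x_i$, $i<j$, also span $\mathbb R^d$, and $\det\Sigma_j>0$.

Fix such a $j$. From $\Sigma_n\succeq\Phi(n,j)\Sigma_j\Phi(n,j)^T$ we obtain

$$\|\Sigma_n\|\ge(\det\Sigma_n)^{1/d}\ge e^{(2\gamma/d-o(1))n}.$$

Projecting on a leading eigenvector, the conditional probability that $|v_n|\le e^{\gamma n/(2d)}$ is at most $e^{\gamma n/(2d)}\|\Sigma_n\|^{-1/2}$. These bounds are summable, and the Borel–Cantelli lemma proves the assertion. The argument is unchanged if finitely many initial step-sizes are set to $a$, so no data before time zero are needed. ∎

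*Proof of Theorem 3:* Fix an integer $q\ge2p$. It suffices to prove

$$E\|\Phi(n,j)\|^q\le Ce^{-ca(n-j)}, \tag{15}$$

because the Minkowski and Cauchy–Schwarz inequalities then bound (3) in $L^p$. The argument is the same for every starting time, so take $j=0$. Fix a unit vector $u_0$ and set $u_k=\Phi(k,0)u_0$.

By ergodicity, we can choose $L$ and $B$ so that the event

$$|x_k|\le B,\quad|m_k|\le B\quad(0\le k<L),\qquad\sum_{k=0}^{L-1}x_kx_k^T\succeq I$$

has positive probability. Call a block $iL\le k<(i+1)L$ *good* if the corresponding shifted event occurs. Put

$$\delta_k=a\,\frac{(x_k^Tu_k)^2}{|u_k|^2}\,\mathbf 1\{|x_k|\le B,\ |m_k|\le B\},$$

with $\delta_k=0$ if $u_k=0$. We take $hB^2<1$. A step with $|x_k|\le B$ is then invertible and does not increase $|u_k|$.

**Proposition 1:** There are constants $K,C_1,\kappa>0$ such that the following holds for all small $h$. Let $\psi(m)=|m|^2+K$ if $D=1$ or $\hat RQ=0$, and let $\psi(m)=(|m|+K)^2$ otherwise. Define

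$$g(m)=\exp\big(C_1h(\psi(m)-2/h)_+\big),\qquad M_n=|u_n|^{2q}\prod_{k=0}^{n-1}\frac{1+\kappa\delta_k}{g(m_k)}.$$

Then $EM_n\le2$ for every $n$ and every rule.

We first deduce (15) from this proposition. Consider a good block starting at time $i$, with $u_i\ne0$. Within the block, $|u_k|\le|u_i|$ and $|u_k-u_i|\le LhB^2|u_i|$. For small $h$, it follows that

$$\Big(\sum_{k=i}^{i+L-1}(x_k^Tu_k)^2\Big)^{1/2}\ge(1-L^{3/2}B^3h)|u_i|\ge\tfrac12|u_i|.$$

So the $\delta_k$ in this block sum to at least $a/4$.

Let $J$ be the number of good blocks completed by time $n$. Then

$$|u_n|^q\le M_n^{1/2}\,(1+\kappa a/4)^{-J/2}\prod_{k=0}^{n-1}g(m_k)^{1/2},$$

the case $u_n=0$ being trivial. Choose $r$ so that (6) holds for block lengths $1$ and $L$, and put $\epsilon=Eg(m_0)^{2r}-1$. Since good blocks have positive probability, (6) gives

$$E(1+\kappa a/4)^{-2J}\le Ce^{-can},\qquad E\prod_{k=0}^{n-1}g(m_k)^2\le e^{n\epsilon}.$$

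Hölder's inequality with exponents $2,4,4$ now yields

$$E|u_n|^q\le C\exp\big(n(\epsilon-ca)/4\big). \tag{16}$$

It remains to bound $\epsilon$. If $\hat R=0$, then $g(m_0)=1$ for small $h$, so $\epsilon=0$. In the rest of case a), (8) gives

$$\epsilon=\int_0^\infty2rC_1h\,e^{2rC_1hy}\,P\{|m_0|^2>2/h-K+y\}\,dy\le Ch\Psi(h).$$

In case b), we may take $K\ge1$. Then $g(m)=1$ unless $|m|>T:=\sqrt{2/h}-K$, and on that set $g(m)^{2r}\le Ce^{Ch(|m|^2-T^2)}$. By (8) and (7),

$$\epsilon\le CP\{|m_0|>T\}\le\exp\big(-1/(\hat\lambda h)+Ch^{-1/2}\big).$$

In each case, a large enough constant in the hypothesis ensures that $\epsilon\le ca/2$ in (16). Applying (16) to the vectors of an orthonormal basis proves (15). ∎

*Proof of Proposition 1:* Write $E_k$ for conditional expectation given $\mathcal G_k$.

*Case $D=1$.* Here $u_k$, $\alpha_k$, $m_k$, and all $\delta_j$ with $j<k$ are $\mathcal G_k$-measurable. Let $N(u)=u^T(I+2hQ)u$, and take $h$ small enough that $|u|^{2q}\le N(u)^q\le2|u|^{2q}$. Take $K=K_0+1$ and $C_1$ from Proposition 2. We show that

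$$E_k\{(1+\kappa\delta_k)N(u_{k+1})^q\}\le g(m_k)N(u_k)^q. \tag{17}$$

We may assume that $u_k\ne0$. If $|m_k|>B$, then $\delta_k=0$, and (17) follows directly from Proposition 2.

If $|m_k|\le B$, then $|m_k|^2-2/h\le-1/h$. Put $\mu^2=E_k(x_k^Tu_k)^2/N(u_k)$. Proposition 2 gives

$$E_kN(u_{k+1})^q\le(1-ca\mu^2)N(u_k)^q.$$

On $\{\delta_k>0\}$ we have $N(u_{k+1})^q\le2N(u_k)^q$. Moreover, $E_k\delta_k\le2a\mu^2$. Thus (17) holds with $\kappa=c/4$. Iterating (17) gives $EM_n\le N(u_0)^q\le2$.

*Case $D\ge2$.* Take $\kappa=1$ and $V_k=|u_k|^{2q}$. Given $\mathcal G_k$, all step-sizes through time $k$ and all regressors through time $k-D$ are fixed. The vector $(x_{k-D+1},\dots,x_k)$ is conditionally Gaussian, and $u_k$ and $u_{k+1}$ are polynomials of degree at most $2D$ in it. Let

$$\omega=\prod_{\max(0,k-D+1)\le j<k}(1+\delta_j).$$

Since $\delta_j\le hB^2$, we have $1\le\omega\le2$ for small $h$. If $U$ and $U'$ are nonnegative polynomials of bounded degree in the conditionally Gaussian vector, the Cauchy–Schwarz inequality and G1 give

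$$E_k\{\omega UU'\}\le C\,E_k\{\omega U\}\,E_kU'. \tag{18}$$

The energy identity $|u_{k+1}|^2-|u_k|^2=\alpha_k(\alpha_k|x_k|^2-2)(x_k^Tu_k)^2$ implies

$$V_{k+1}-V_k=\alpha_k(\alpha_k|x_k|^2-2)W,\qquad W=(x_k^Tu_k)^2\sum_{i=0}^{q-1}|u_{k+1}|^{2i}|u_k|^{2(q-1-i)}.$$

Here $W$ is a nonnegative polynomial of bounded degree. By (18), there is a constant $K\ge1$ with $E_k\{\omega W|\xi_k|^2\}\le KE_k\{\omega W\}$. It follows that

$$E_k\{\omega W|x_k|^2\}\le\psi(m_k)E_k\{\omega W\}. \tag{19}$$

Indeed, if $\hat RQ=0$, then $E(m_k^T\xi_k)^2=\operatorname{tr}(\hat RQ)=0$, so $|x_k|^2=|m_k|^2+|\xi_k|^2$ almost surely. Otherwise, (19) follows from the triangle inequality in $L^2$ with weight $\omega W$.

On $\{\delta_k>0\}$ we have $V_{k+1}\le V_k$. Hence $\delta_kV_{k+1}\le\alpha_kW\mathbf 1\{|m_k|\le B\}$. Put $t=(\psi(m_k)-2/h)_+$, and take $h$ small enough that $h\psi(m)\le1$ for $|m|\le B$. By (19),

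$$
\begin{aligned}
E_k\{\omega[(1+\delta_k)V_{k+1}-V_k]\}
&\le\alpha_k\big(\alpha_k\psi(m_k)-2+\mathbf 1\{|m_k|\le B\}\big)E_k\{\omega W\}\\
&\le h^2t\,E_k\{\omega W\}.
\end{aligned}
$$

Next, $hW\le q(1+h|x_k|^2)^{2q-1}V_k$ and $1+h|m_k|^2\le3+ht$. Another application of (18) gives

$$hE_k\{\omega W\}\le C(3+ht)^{2q-1}E_k\{\omega V_k\}.$$

Choose $C_1$ so that $1+Cs(3+s)^{2q-1}\le e^{C_1s}$ for all $s\ge0$. Then

$$E_k\{\omega(1+\delta_k)V_{k+1}\}\le g(m_k)E_k\{\omega V_k\}.$$

Multiply by the $\mathcal G_k$-measurable factor

$$\prod_{0\le j\le k-D}(1+\delta_j)\prod_{j=0}^{k}g(m_j)^{-1}$$

and take expectations. This gives $EM_{k+1}\le EM_k$, and $M_0=1$. ∎

### A. An Example

Consider the tapped delay line $x_k=(s_k,\dots,s_{k-d+1})^T$, where the $s_k$ are independent $N(0,1)$ variables. A rule with delay $D<d$ knows the last $d-D$ entries of $x_k$ and nothing about the others. Thus $\hat R$ and $Q$ are complementary projections, and Corollary 1 gives, for small $\bar\alpha$,

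$$\alpha_{\mathcal A}(\bar\alpha)\asymp\bar\alpha^{\,2-(d-D)/2}e^{-1/\bar\alpha}\quad(D<d),\qquad\alpha_{\mathcal A}(\bar\alpha)=0\quad(D\ge d).$$

The first formula also covers posterior rules, on setting $D=0$. For $d\ge2$, passing from posterior to prior rules therefore lowers the envelope only by a factor of order $\sqrt{\bar\alpha}$. Each further unit of delay gains the same factor, until the envelope drops to zero at delay $d$.

With two taps, a divergent prior rule is very simple. Take $\alpha_k=h$ if $hs_{k-1}^2>2$, and $\alpha_k=a$ otherwise. Every large step multiplies area by

$$1+h(s_{k-1}^2-2/h)+hs_k^2>1.$$

Given a large step, $s_{k-1}^2-2/h$ has mean $2+o(1)$ and bounded second moment, by (7) and (8). Lemma 1 handles the small steps, and we find

$$\gamma=(3+o(1))h\Psi(h)-(2+o(1))a.$$

By the proof of Theorem 2, the weights diverge almost surely if $a\le th\Psi(h)$, where $t<3/2$ is fixed and $h$ is small.

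## V. FURTHER DISCUSSION AND CONCLUSIONS

Under A1–A3, the prior and posterior cases of [1] are the two extremes $\hat R=0$ and $\hat R=R$ of a single law. A positive floor is required as soon as the rule can predict any part of the regressor. For small ceilings, the largest eigenvalue of the predictor covariance determines the exponential order of that floor. When the regressors have finite memory, delaying the rule beyond that memory removes the requirement for small ceilings.

Gaussian noise was used to obtain almost sure divergence. The statements about the MS envelope need only independent, identically distributed noise with zero mean and finite positive variance, together with $E|w_0|^2<\infty$. For the upper bounds, the estimates of $\Phi$ hold conditionally on the noise and on $w_0$. For the lower bounds, $E|v_n|^2\ge E\operatorname{tr}\Sigma_n$ for rules that ignore the noise.

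The envelope is exponentially small for small ceilings, so a modest floor is enough to exclude the instability. As in [1], the results concern the worst rule in a class, and they do not assert that any particular published algorithm diverges. Our stability results are for small ceilings and a fixed filter length. In particular, they do not address the independent-data conjecture of [1] over its full range of ceilings. For $D\ge2$ and $\hat RQ\ne0$, we have proved only (11), and we do not know whether (12) holds in that case.

## APPENDIX

In the Euclidean norm, the mean effect of one step contains a cross term between the prediction and the prediction error. Bounding this term crudely costs a factor $e^{C/\sqrt h}$ in the floor. The norm below cancels it.

**Proposition 2:** Fix an integer $q\ge2$, and let $N(u)=u^T(I+2hQ)u$. For deterministic $m,u\in\mathbb R^d$ with $N(u)=1$, put

$$x=m+\xi_0,\qquad y=|m|^2-2/h,\qquad\mu^2=E(x^Tu)^2,\qquad f(\alpha)=E\,N(u-\alpha xx^Tu)^q.$$

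For every sufficiently large $K_0\ge1$, there are $c,C_1>0$ such that, for all small $h$, all such $m,u$, and all $\alpha\in[0,h]$,

$$f(\alpha)\le1-c\,\alpha h\mu^2|y|\qquad\text{if }y\le-K_0, \tag{20}$$

$$f(\alpha)\le\exp\big(C_1h(y+K_0+1)\big)\qquad\text{if }y\ge-K_0. \tag{21}$$

*Proof:* The function $f$ is convex and $f(0)=1$, so it suffices to treat $\alpha=h$. Write $\xi=\xi_0$, $s=x^Tu$, and $\beta=1+h|m|^2=3+hy$. Direct expansion gives $N(u-hsx)=1+X+Y$, where

$$X=h^2s^2y,\qquad Y=h^2s^2(2m^T\xi+|\xi|^2)-4h^2s\,x^TQu+2h^3s^2x^TQx.$$

The Gaussian moments involved are

$$E\{s^2m^T\xi\}=2(m^Tu)(m^TQu),\qquad E\{s\,x^TQu\}=(m^Tu)(m^TQu)+|Qu|^2.$$

The terms containing $(m^Tu)(m^TQu)$ cancel in $EY$, leaving

$$EY=h^2E\{s^2|\xi|^2\}-4h^2|Qu|^2+2h^3E\{s^2x^TQx\}.$$

For $h\le1$ and any fixed $r$, we have

$$\|s\|_r\le C\mu,\qquad|Qu|^2\le\|Q\|\,u^TQu\le C\mu^2,\qquad\|x\|_r\le C\sqrt{\beta/h},\qquad\mu^2\le C\beta/h.$$

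Hölder's inequality therefore gives $\|Y\|_q\le Ch^{3/2}\mu^2\beta$ and

$$EY\le Ch^2\mu^2\beta,\qquad\|Y\|_q^2\le Ch^2\mu^2\beta^3\le Ch\beta^4. \tag{22}$$

Also, $EX=h^2\mu^2y$ and $\|X\|_q\le Ch^2\mu^2|y|$. For any $\Delta\in L^q$, the binomial theorem gives

$$E(1+\Delta)^q\le1+qE\Delta+C\|\Delta\|_q^2(1+\|\Delta\|_q)^{q-2}. \tag{23}$$

Suppose that $y\le0$. Then $\beta\le3$ and $|y|\le2/h$, so $h^2\mu^2|y|\le C$. For $0<\theta\le1$, we have

$$0\le1+X+Y\le1+\theta X+Y.$$

Apply (23) with $\Delta=\theta X+Y$, and use (22). With $C$ independent of $\theta$,

$$f(h)\le1+h^2\mu^2\big(C-q\theta|y|+C\theta^2|y|\big).$$

Fixing a small $\theta$ gives $f(h)\le1+h^2\mu^2(C-c|y|)$. This proves (20) for large $K_0$. It also gives $f(h)\le1+Ch$, which proves (21) for $-K_0\le y\le0$.

Finally, suppose that $y>0$, and take $\Delta=X+Y$. Since $hy\le\beta$, the same estimates give

$$E\Delta\le Ch(1+y)\beta^2,\qquad\|\Delta\|_q^2\le Ch(1+y)\beta^4,\qquad\|\Delta\|_q\le C\beta^2.$$

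By (23),

$$f(h)\le1+Ch(1+y)(3+hy)^{2q}\le e^{C_1h(1+y)}$$

for large $C_1$. This completes the proof of (21). ∎
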